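# SHARP WIDTH THRESHOLDS FOR LEARNING HALF-SPACES ON METRIC AND DISTANCE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-space on a distance space consists of the points nearer to one given point than to another, and its width at a point is the difference of the two distances. Anthony and Ratsaby bounded the generalization error of large-width half-spaces. We determine how far such bounds can be improved in the worst case over $N$-point spaces with distances in $[0,1]$, for every fixed width $\gamma<1$. For sample size $m$, as $N$ and $m/\ln N$ grow, the best deviation valid for all half-spaces at once is $\sqrt{(u+o(1))\ln N/(2m)}$. On general distance spaces $u=2$. On metric spaces $u$ falls from 2 to 1 at $\gamma=2/3$, and to 0 at $\gamma=4/5$. The excess error of the best learning algorithm on metric spaces obeys the same law, with thresholds $1/3$ and $2/3$. For data separable with width $\gamma$ in a metric space, a sample size independent of $N$ suffices for some algorithm exactly when $\gamma\ge2/3$ (as was essentially known), for an algorithm that returns a half-space exactly when $\gamma\ge3/4$, and for width maximization exactly when $\gamma\ge4/5$. We also find the worst-case VC-dimension at every width, to within an additive constant. On metric spaces it is $\log_2N+\log_2\log_2N+O(1)$ precisely when $1/3\le\gamma<2/5$.

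**keywords:** Large width learning, distance and metric spaces, half-spaces, lower bounds, margin

## 1. Introduction

In [4], Anthony and Ratsaby obtained error bounds for half-spaces on a distance space of $N$ points and diameter 1. Their Theorem 10 bounds the error of every half-space by the fraction of the $m$ sample points that it fails to classify correctly with width greater than $\gamma$, plus a deviation whose main term has order $\sqrt{\mathsf d(\gamma)\ln m/m}$. Here $\mathsf d(\gamma)\le\log_2(N(N-1))$ is computed from the distances, and it is non-increasing in $\gamma$. They observe that this comes close to the dimension-independence of Euclidean margin bounds, and they suggest that the space need not be finite.

In the current paper we ask how much of the dependence on $N$ a large width can remove. We find the best coefficient of $\sqrt{\ln N/m}$ for every fixed $\gamma<1$, in the worst case over $N$-point spaces with distances in $[0,1]$, as $N$ and $m/\ln N$ grow. Without the triangle inequality, no width improves asymptotically on a union bound over the $N^2$ pairs of points. With it, the effective number of half-spaces is $N^2$ below width $2/3$, then $N$ below width $4/5$, and then bounded. A learning algorithm need not rely on a bound that holds for all half-spaces, and for the best algorithm the same two steps occur earlier, at $1/3$ and $2/3$.

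The closest earlier work is by Ashlagi, Livni, Moran and Waknine [5]. They consider the functions $\sum_i a_id(\cdot,x_i)$ with $\sum_i|a_i|\le1$, and prove that this class is learnable on every metric space of diameter at most 1 if and only if the margin is at least $1/3$. Their margin $1/3$ corresponds to our width $2/3$. Theorem 10(a), the case $\gamma\ge2/3$ of Lemma 4 and Theorem 8, and Construction A are thus essentially theirs, and are included for comparison. It is known for general classes that learnability need not imply uniform convergence [2]. The scales at which these properties hold for real-valued classes are studied in [1, 3].

The threshold in [5] concerns the existence of some algorithm whose sample size does not depend on the space. We determine the dependence on $N$, with its leading constant, and locate further thresholds at $1/3$, $2/5$, $3/4$ and $4/5$. One consequence concerns separable data with $2/3\le\gamma<4/5$. In this range any two oppositely labeled examples define a half-space with no error, and yet the half-space of largest width on the sample can misclassify almost everything.

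Several of our tools are borrowed. Replacing prototypes by sample points is the idea of sample compression [10]. The prediction strategy of Lemma 3 is Cover's [8]. The rate $\sqrt{\ln K/(2m)}$ for $K$ classifiers, and the use of such strategies on random samples, go back to [6]. Our examples use Katětov's extension of metric spaces [9] and the covering codes of Cooper, Ellis and Kahng [7].

## 2. Setup

**2.1. The classifiers.** A *distance space* is a set $\mathcal X$ of $N\ge2$ points with a function $d:\mathcal X\times\mathcal X\to[0,1]$. (Negative distances are formally allowed in [4]. We exclude them, since otherwise the width has no scale.) It is a *metric space* if $d$ is a metric. Let $\mathcal Y=\{-1,1\}$, and for $p,q\in\mathcal X$ let
$$f_{p,q}(x):=d(x,q)-d(x,p).$$
A pair $\Pi=(p,q)$ of distinct *prototypes* has *signed width* $f_\Pi=f_{p,q}$. Its half-space $h_\Pi$ equals $1$ where $f_\Pi>0$ and $-1$ elsewhere. Throughout, $0\le\gamma<1$. In any distance space,
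$$f_{p,q}(x)>\gamma\ \Rightarrow\ d(x,p)<1-\gamma,\qquad f_{p,q}(x)<-\gamma\ \Rightarrow\ d(x,q)<1-\gamma. \tag{2.1}$$
In a metric space we also have
$$|f_{p,q}(x)-f_{p,q}(x')|\le2d(x,x'), \tag{2.2}$$
$$|f_{p,q}(x)-f_{p',q'}(x)|\le d(p,p')+d(q,q'). \tag{2.3}$$

**2.2. Width and error bounds.** The sample consists of $m$ independent pairs $Z_j=(X_j,Y_j)$ with distribution $P$, and $P_m$ is its empirical measure. Let $\operatorname{er}_P(h):=P(h(X)\ne Y)$, and
$$\operatorname{er}^\gamma_P(\Pi):=P(Yf_\Pi(X)\le\gamma),\qquad \operatorname{er}^\gamma_m(\Pi):=P_m(Yf_\Pi(X)\le\gamma).$$
A learning algorithm knows the space, may be randomized, and returns a classifier $\hat h:\mathcal X\to\mathcal Y$.

We study two quantities. The *uniform deviation* is the maximum over $\Pi$ of $\operatorname{er}^0_P(\Pi)-\operatorname{er}^\gamma_m(\Pi)$. This is what [4] bounds; note that $\operatorname{er}_P(h_\Pi)\le\operatorname{er}^0_P(\Pi)$. The *excess error* of an algorithm is $\mathbb E\operatorname{er}_P(\hat h)-\min_\Pi\operatorname{er}^\gamma_P(\Pi)$. They will be governed, respectively, by the following numbers $u$ and $v$.

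| $\gamma$ in | $[0,\frac13)$ | $[\frac13,\frac12)$ | $[\frac12,\frac23)$ | $[\frac23,\frac45)$ | $[\frac45,1)$ |
|---|---|---|---|---|---|
| $u$, metric spaces | 2 | 2 | 2 | 1 | 0 |
| $v$, metric spaces | 2 | 1 | 1 | 0 | 0 |
| $u$, distance spaces | 2 | 2 | 2 | 2 | 2 |
| $v$, distance spaces | 2 | 2 | 1 | 1 | 1 |

We use the bounded differences inequality [11]. If a function $F$ of $m$ independent variables changes by at most $1/m$ when one variable changes, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2/(8m)}$ for all real $s$. Hence, if $F_1,\dots,F_K$ are such functions with means at most $c$, then
$$\mathbb E\max_iF_i\le c+\sqrt{\frac{\ln K}{2m}},\qquad \Pr\left(\max_iF_i>c+\sqrt{\frac{\ln(K/\delta)}{2m}}\right)\le\delta. \tag{2.4}$$

## 3. Representing half-spaces using sample points

**3.1. Related sets.** Define
$$G_\Pi:=\{(x,y):yf_\Pi(x)>\gamma\},\qquad H_\Pi:=\{(x,y):yf_\Pi(x)>0\},$$
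and write $G^\pm_\Pi$, $H^\pm_\Pi$ for their parts with $y=\pm1$. The uniform deviation is the maximum of $P_m(G_\Pi)-P(H_\Pi)$. We shall place between these sets others that are determined by sample points.

**Lemma 1.** *Suppose a set $B(z)\subseteq\mathcal X\times\mathcal Y$ is given for each $z\in\mathcal X\times\mathcal Y$. Then*
$$\mathbb E\max_{(G,H)}\big(P_m(G)-P(H)\big)_+\le2/\sqrt m,$$
*where the maximum is over the pairs of sets such that $G\subseteq B(z)\subseteq H$ for all $z\in G$.*

*Proof.* Let $b_j:=P(B(Z_j))$, and let $n_j$ count the $i\ne j$ with $Z_i\in B(Z_j)$. Put $U_j:=(n_j-(m-1)b_j)^2/b_j$, with $U_j:=0$ if $b_j=0$. Given $Z_j$, the variable $n_j$ is binomial, so $\mathbb EU_j\le m$.

Take a pair $(G,H)$, let $k:=mP_m(G)$, and suppose that $t:=k-1-mP(H)>0$. Almost surely, each of the $k$ indices with $Z_j\in G$ satisfies $n_j\ge k-1$ and $0<b_j\le P(H)<k/m$, and hence $U_j\ge mt^2/k$. Summing gives $t^2\le\frac1m\sum_{j=1}^mU_j$. The right side does not depend on $(G,H)$ and has mean at most $m$. So the expectation in the lemma is at most $(1+\sqrt m)/m$. □

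**Proposition 2.** *The pairs $\Pi$ can be divided into at most $N^u$ families $\mathcal F$, each satisfying*
$$\mathbb E\max_{\Pi\in\mathcal F}\big(P_m(G_\Pi)-P(H_\Pi)\big)\le4/\sqrt m.$$

*Proof.* For $u=2$, use families of one pair.

Let $\mathcal X$ be metric and $\gamma\ge2/3$. Fix $p$ and consider the family of pairs $\Pi=(p,q)$. Pairs with $G_\Pi$ empty contribute at most 0. For the others $d(p,q)>2/3$, so the fixed set $E:=\{(x,1):d(x,p)<1/3\}$ satisfies $G^+_\Pi\subseteq E\subseteq H^+_\Pi$. The positive parts therefore contribute at most $\mathbb E|P_m(E)-P(E)|\le1/(2\sqrt m)$. For the negative parts, put
$$B(w,-1):=\{(x,-1):f_{p,w}(x)<-1/3\}.$$
If $(w,-1)\in G^-_\Pi$ then $d(w,q)<1/3$ by (2.1), and (2.3) gives $G^-_\Pi\subseteq B(w,-1)\subseteq H^-_\Pi$. By Lemma 1 these parts contribute at most $2/\sqrt m$.

Let $\mathcal X$ be metric and $\gamma\ge4/5$. Use a single family, and put $B(w,y):=\{(x,y):d(x,w)<2/5\}$. By (2.1) and (2.2),
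$$G^y_\Pi\subseteq B(w,y)\subseteq H^y_\Pi\quad\text{whenever }(w,y)\in G_\Pi. \tag{3.1}$$
Now apply Lemma 1 once for each label. □

**3.2. Bound for a learning algorithm.** Let $P'$ be the distribution obtained from $P$ by replacing the label with an independent fair sign.

**Lemma 3** (after [8, 6]). *Let $\mathcal G$ be a non-empty family of subsets of $\mathcal X\times\mathcal Y$, and let $n=m+1$. There is an algorithm such that, for every $P$,*
$$\mathbb E\operatorname{er}_P(\hat h)\le\min_{G\in\mathcal G}\big(1-P(G)\big)+\mathbb E\max_{G\in\mathcal G}P'_n(G)-\tfrac12.$$

*Proof.* Given $x_1,\dots,x_n$, let $\psi(y_1,\dots,y_n):=\min_G|\{i:(x_i,y_i)\notin G\}|$. Let $\psi_i(y_1,\dots,y_i)$ be the average of $\psi$ over the remaining labels. Having seen $y_1,\dots,y_{i-1}$, predict $1$ with probability
$$\tfrac12+\tfrac12\big(\psi_i(y_1,\dots,y_{i-1},-1)-\psi_i(y_1,\dots,y_{i-1},1)\big).$$
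This lies in $[0,1]$, since one label changes $\psi$ by at most 1. The probability of a mistake at step $i$ is $\frac12+\psi_i-\psi_{i-1}$. So the expected number of mistakes is $n/2+\psi(y_1,\dots,y_n)-\psi_0$.

The algorithm draws a uniform position $i$, and a uniform number in $[0,1]$ with which to randomize the prediction. It classifies $x$ by inserting it among the sample points at position $i$ and making the prediction for that step. Its expected error is $1/n$ times the expected number of mistakes on $n$ independent examples. Finally, $\mathbb E\psi/n\le\min_G(1-P(G))$ and $\mathbb E\psi_0/n=1-\mathbb E\max_GP'_n(G)$. □

Say that a classifier $g$ *conflicts* with $\Pi$ at $w$ if $g(w)f_\Pi(w)<-\gamma$. Call a family of pairs *simple* if there are classifiers $g$ and $g_w$, $w\in\mathcal X$, with the following property: whenever $g$ conflicts at $w$ with a member $\Pi$ of the family, $g_w$ conflicts with $\Pi$ nowhere.

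**Lemma 4.** *The pairs $\Pi$ can be divided into at most $N^v$ simple families.*

*Proof.* A single pair is a simple family, with $g=h_\Pi$. If $\gamma\ge1/2$, fix $p$ and let $g(x)=1$ exactly when $d(x,p)<1/2$. This has no conflict with any $(p,q)$.

Let $\mathcal X$ be metric and $\gamma\ge1/3$. Fix $p$ and let $g(x)=1$ exactly when $d(x,p)<2/3$. By (2.1), a conflict with $(p,q)$ at $w$ must have $g(w)=1$. Then $d(w,q)<2/3-\gamma\le\gamma$. By (2.3) we may let $g_w(x)=1$ exactly when $f_{p,w}(x)>0$.

Let $\mathcal X$ be metric and $\gamma\ge2/3$. Take $g\equiv-1$, and let $g_w(x)=1$ exactly when $d(x,w)<2/3$. Suppose that $f_\Pi(w)>\gamma$. If $f_\Pi(x)>\gamma$ then $g_w(x)=1$ by (2.1). If $f_\Pi(x)<-\gamma$ then $g_w(x)=-1$ by (2.2). So all the pairs together form a simple family. □

**Lemma 5.** *For a simple family $\mathcal F$, $\ \mathbb E\max_{\Pi\in\mathcal F}P'_n(G_\Pi)\le\frac12+\sqrt{2/n}$.*

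*Proof.* Fix the points $x_1,\dots,x_n$, and let $\sigma_1,\dots,\sigma_n$ be their random labels. Let $A$ count the $i$ with $\sigma_i=g(x_i)$, so that $\mathbb EA=n/2$. Among the $i$ with $g_{x_j}(x_i)\ne g(x_i)$, let $a_j$ have $\sigma_i\ne g(x_i)$ and let $b_j$ have $\sigma_i=g(x_i)$. Put $U_j:=(a_j-b_j)^2/(a_j+b_j)$, with $0/0:=0$. Then $\mathbb EU_j\le1$.

Take $\Pi\in\mathcal F$ with $t:=nP'_n(G_\Pi)-A>0$. The set $J:=\{i:(x_i,\sigma_i)\in G_\Pi,\ \sigma_i\ne g(x_i)\}$ is non-empty. For $j\in J$ there is a conflict at $x_j$, so $g_{x_j}(x_i)=\sigma_i$ whenever $(x_i,\sigma_i)\in G_\Pi$. It follows that $a_j\ge|J|$, and that none of the examples counted by $b_j$ lies in $G_\Pi$. Thus $t\le|J|-b_j$. Since $(a-b)^2/(a+b)$ increases with $a$ when $a>b$,
$$U_j\ge\frac{(|J|-b_j)^2}{|J|+b_j}\ge\frac{t^2}{2|J|}.$$
Summing over $J$ gives $t^2\le2\sum_{j=1}^nU_j$. So the largest $t$ has mean at most $\sqrt{2n}$. □

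## 4. Constructing hard spaces

**4.1. Adding prototypes.** Let $D$ be a finite metric space with distances at most 1. Call $\varphi:D\to(0,1]$ *admissible* if
$$|\varphi(x)-\varphi(x')|\le d(x,x')\le\varphi(x)+\varphi(x')\quad\text{for all }x,x'\in D.$$

**Lemma 6** (Katětov [9]). *Any finite set of admissible functions can be added to $D$ as new points, with $d(x,\varphi)=\varphi(x)$, to give a metric space with distances at most 1.*

*Proof.* Identify $x$ with $d(x,\cdot)$ and use the supremum distance between functions on $D$. Admissibility gives $|\varphi(x')-d(x,x')|\le\varphi(x)$, with equality at $x'=x$. □

We can enlarge any such space to a prescribed size by adding points at distance 1 from all others.

We use four constructions. In the first three, distinct points of $D$ are at distance $2/3$, so every function with values in $[1/3,1]$ is admissible. When $D$ is partitioned into $D^+$ and $D^-$, we write $y(x)=\pm1$ for $x\in D^\pm$.

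**Construction A.** For $g:D\to\mathcal Y$, the prototypes $p=(2-g)/3$ and $q=(2+g)/3$ have $f_{p,q}=2g/3$ on $D$.

**Construction B.** Take $g:D^+\to\mathcal Y$ and $g':D^-\to\mathcal Y$, each extended by zero to $D$. The prototypes $p=(2-g)/3$ and $q=(2+g')/3$ have $f_{p,q}=(g+g')/3$ on $D$. Here $p$ depends only on $g$, and $q$ only on $g'$.

**Construction C.** Take a small $\zeta>0$, and sets $S\subseteq D^+$, $T\subseteq D^-$. Let $p$ equal $1/3$ on $S$, $1$ on $D^+\setminus S$, and $1-\zeta$ on $D^-$. Let $q$ equal $1/3$ on $T$, $1$ on $D^-\setminus T$, and $1-\zeta$ on $D^+$. Then $yf_{p,q}$ equals $2/3-\zeta$ on $S\cup T$, and $-\zeta$ on the rest of $D$.

If the triangle inequality is not required, we can *stretch* these three constructions. Replace each distance $t$ between $D$ and a prototype by $1-c(1-t)$, with $c$ just below $3/2$. This multiplies the signed widths above by $c$. The distance remains symmetric, and positive between distinct points.

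**Construction D.** Fix $1/5<\rho<1/3$. Put distinct points of $D$ at distance $2\rho$ if their labels $y$ agree, and $1-\rho$ otherwise. This is a metric. For $S\subseteq D$ and $s\in\mathcal Y$, define $p^s_S(x)$ by the following table.

| | $x\in S$ | $x\notin S$ |
|---|---|---|
| $y(x)=s$ | $\rho$ | $3\rho$ |
| $y(x)=-s$ | $1$ | $1-2\rho$ |

Two values from the same row differ by at most $2\rho$ and sum to at least $2\rho$. Two values from different rows differ by at most $1-\rho$ and sum to at least $1-\rho$. So $p^s_S$ is admissible. For $\Pi=(p^+_S,p^-_T)$,
$$yf_\Pi=1-\rho\ \text{ on }S\cap T,\qquad yf_\Pi=1-5\rho<0\ \text{ on }D\setminus(S\cup T). \tag{4.1}$$

**4.2. A hard family of classifiers.** Let $\Omega:=\{1,\dots,R\}\times\{-1,1\}^M$, which we regard as $R$ *blocks*. For $a\in\{1,\dots,M\}^R$ put $h_a(b,\omega):=\omega_{a_b}$. Let $P_{a,\theta}$ make $X$ uniform on $\Omega$ and, given $X$, make $Y=h_a(X)$ with probability $1/2+\theta$. Let $\nu$ be uniform on $\Omega\times\mathcal Y$. The graph $S_a$ of $h_a$ has $\nu(S_a)=1/2$.

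**Lemma 7.** *For each $0<\eta<1$ there are $M$ and $m_0$ such that the following hold whenever $m\ge m_0R$, with $\Delta:=(1-\eta)\sqrt{R\ln M/(2m)}$.*

*(i) For some $\theta$, every algorithm has expected error at least $1/2-\theta+\Delta$ under some $P_{a,\theta}$.*

*(ii) $\mathbb E\max_a\nu_m(S_a)\ge1/2+\Delta$.*

*Proof.* We use a standard change of measure. Let $\lambda:=1-\eta/2$ and $\theta:=\lambda\sqrt{R\ln M/(2m)}$, and choose $a$ uniformly. Let $c_{b,i}$ be the average of $\hat h(b,\omega)\omega_i$ over $\omega$. The error of $\hat h$ is $\frac12-\frac\theta R\sum_bc_{b,a_b}$. Since $\lambda^2\ge1-\eta$, it suffices for (i) to show that $\mathbb Ec_{b,a_b}\le\eta/2$ for each $b$.

Fix $b$ and the other entries of $a$. By Bessel's inequality, $L:=\{i:c_{b,i}>\eta/4\}$ has at most $16/\eta^2$ elements. Let $Q_i$ be the law of the sample and the algorithm's randomness when $a_b=i$. Let $Q$ be the law when the labels in block $b$ are fair signs instead.

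The log-likelihood ratio $\Lambda_i:=\ln(dQ_i/dQ)$ is the sum of $\ln(1+2\theta Y_jh_a(X_j))$ over the examples in block $b$. Under $Q_i$ it has mean $(m/R)(2\theta^2+O(\theta^4))$ and variance at most $(m/R)\ln^2(1-2\theta)$. As $m/R\to\infty$ with $M$ fixed, these tend to $\lambda^2\ln M$ and $2\lambda^2\ln M$. Now
$$Q_i(i\in L)\le Q_i(\Lambda_i>\lambda\ln M)+M^\lambda Q(i\in L).$$
Averaging over $i$ and applying Chebyshev's inequality gives
$$\Pr(a_b\in L)\le\frac8{\eta^2\ln M}+\frac{16}{\eta^2M^{\eta/2}}+o(1).$$
This is at most $\eta/4$ when $M$, and then $m_0$, are large enough. Hence $\mathbb Ec_{b,a_b}\le\eta/2$.

For (ii), increase $m_0$ by one, and apply (i) with $m-1$ examples to the algorithm of Lemma 3 for the family $\{S_a\}$. Here $P'_{a,\theta}=\nu$ and $1-P_{a,\theta}(S_a)=1/2-\theta$. □

## 5. Bounding the VC-dimension

A set $D\subseteq\mathcal X$ is *$\gamma$-shattered* if every $g:D\to\mathcal Y$ is *realized* by some $\Pi$, meaning that $gf_\Pi>\gamma$ on $D$. Let $V(N,\gamma)$ be the largest size of such a set in an $N$-point space. This is the worst-case VC-dimension in the sense of partial concept classes [2]. A $\gamma$-shattered set is also shattered by the sets $\{x:f_\Pi(x)>\gamma\}$ used in [4].

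**Theorem 8.** *Over metric spaces,*
$$V(N,\gamma)=\begin{cases}2\log_2N+O(1),&0\le\gamma<1/3,\\ \log_2N+\log_2\log_2N+O(1),&1/3\le\gamma<2/5,\\ \log_2N+O(1),&2/5\le\gamma<2/3,\\ 1,&2/3\le\gamma<1.\end{cases}$$
*Over distance spaces, it is $2\log_2N+O(1)$ for $\gamma<1/2$ and $\log_2N+O(1)$ for $1/2\le\gamma<1$. The implied constants are absolute.*

*Proof. Upper bounds.* Let $D$ be $\gamma$-shattered, with $|D|=k$. Always $2^k\le N^2$. For $\gamma\ge1/2$, the labeling realized by $(p,q)$ is determined by $p$, as in Lemma 4, so $2^k\le N$.

A simple family realizes at most $k+1$ labelings, namely the restrictions of $g$ and of the $g_w$ with $w\in D$. On a metric space, Lemma 4 therefore gives $2^k\le N(k+1)$ for $\gamma\ge1/3$, and $2^k\le k+1$ for $\gamma\ge2/3$.

Now let the space be metric and $\gamma\ge2/5$. Call a point *near* if its distance from $D$ is less than $1/5$. If $(p,q)$ and $(p,q')$ realize labelings that differ at $x$, then $|d(x,q)-d(x,q')|>4/5$, so $q$ or $q'$ is near. Thus the pairs whose second prototype is not near realize at most $N$ labelings. The same holds for the pairs whose first prototype is not near. If both are near, move each to a closest point of $D$. By (2.3) this changes the signed width by less than $2/5$, so these two points of $D$ determine the labeling. Hence $2^k\le2N+k^2$.

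*Lower bounds.* Construction B, with $D$ split evenly, shatters $k$ points using $O(2^{k/2})$ prototypes. It works for $\gamma<1/3$, or for $\gamma<1/2$ when stretched. Construction A uses $2^k$ prototypes, and works for $\gamma<2/3$, or for $\gamma<1$ when stretched. Either of two points at distance 1 is $\gamma$-shattered for every $\gamma<1$.

It remains to shatter $k$ points, for $\gamma<2/5$, using only $O(2^k/k)$ prototypes. We use the following result of [7]: an $n$-element set has a family of $O(2^n/n)$ subsets such that every subset is obtained from a member by deleting at most one element. By complementation, the same is true with adding in place of deleting.

Apply one version to each half of $D$ and take unions. This gives a family $\mathcal T$ of $O(2^k/k^2)$ sets such that every subset of $D$ is obtained from some $T\in\mathcal T$ by adding at most one point and deleting at most one other.

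Put distinct points of $D$ at distance $4/5$. For $T\in\mathcal T$, let $p_T$ equal $3/5$ on $T$ and $1$ off $T$. Let $q_T$ equal $1$ on $T$ and $3/5$ off $T$. The prototypes are these functions, together with all functions obtained from them by resetting one value to $1/5$. They are admissible, and they number at most $2(k+1)|\mathcal T|=O(2^k/k)$.

The pair $(p_T,q_T)$ has signed width $2/5$ on $T$ and $-2/5$ off $T$. Resetting $p_T$ at a point outside $T$ changes the signed width there to $2/5$. Resetting $q_T$ at a point of $T$ changes it there to $-2/5$. So every labeling is realized. □

## 6. Main results

**6.1. The main theorem.** We now combine the bounds of Section 3 with the examples of Section 4.

**Theorem 9.** *Fix $0\le\gamma<1$. Consider either metric spaces or distance spaces, with distances in $[0,1]$, and let $u,v$ be as in Section 2.2.*

*(i) On every $N$-point space, for every $P$ and $0<\delta<1$, with probability at least $1-\delta$ all pairs $\Pi$ satisfy*
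$$\operatorname{er}^0_P(\Pi)\le\operatorname{er}^\gamma_m(\Pi)+\sqrt{\frac{u\ln N+\ln(1/\delta)}{2m}}+\frac4{\sqrt m}. \tag{6.1}$$

*(ii) On every $N$-point space, some algorithm has, for every $P$, excess error at most*
$$\sqrt{\frac{v\ln N}{2m}}+\sqrt{\frac2m}.$$

*Conversely, for each $0<\eta<1$ there is a $K$ such that the following hold whenever $N\ge K$ and $m\ge K\ln N$.*

*(iii) If $u>0$, there are an $N$-point space and a distribution $P$ for which, with probability at least $1-\eta$, some $\Pi$ satisfies*
$$\operatorname{er}_P(h_\Pi)\ge\operatorname{er}^\gamma_m(\Pi)+(1-\eta)\sqrt{\frac{u\ln N}{2m}}.$$

*(iv) If $v>0$, there is an $N$-point space on which every algorithm has, for some $P$, excess error at least $(1-\eta)\sqrt{v\ln N/(2m)}$.*

*Proof.* Part (i) follows from Proposition 2 and (2.4). For (ii), apply Lemma 3 to the sets $G_\Pi$, and bound $\mathbb E\max_\Pi P'_{m+1}(G_\Pi)$ using Lemmas 4 and 5 and (2.4).

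For the lower bounds, take $M$ and $m_0$ from Lemma 7, applied with $\eta/3$. Put $r:=\lfloor\log_M(N/4)\rfloor$. Each space below has $O(r2^M)$ points in $D$ and at most $2M^r\le N/2$ prototypes, so for large $N$ it can be enlarged to exactly $N$ points. We always have $R\le2r$, so $m\ge m_0R$ when $K$ is large. Also $r\ln M/\ln N\to1$.

For (iv), take $R=vr$ and $D=\Omega$. If $v=1$, apply Construction A to each $h_a$. If $v=2$, let $D^+$ be the first $r$ blocks, and apply Construction B to the restrictions of the $h_a$ to $D^+$ and $D^-$. For distance spaces, stretch the construction. In each case, for every $a$ some pair has $h_af_\Pi>\gamma$ on $D$. This pair has $\operatorname{er}^\gamma_P(\Pi)=1/2-\theta$ for $P=P_{a,\theta}$. Lemma 7(i) now gives (iv).

For (iii), take $R=ur$ and $D=\Omega\times\mathcal Y$. Let $D^+$ be the part of $D$ over the first $r$ blocks, and $D^-$ the rest. Let $X$ have distribution $\nu$, with label $y(X)$. If $u=2$, apply Construction C, stretched for distance spaces, to the sets $S_a\cap D^+$ and $S_a\cap D^-$. If $u=1$, use Construction D with $1-\rho>\gamma$ and the prototypes $p^\pm_{S_a}$.

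In each case, for every $a$ there is a pair $\Pi_a$ with $yf_{\Pi_a}>\gamma$ on $S_a$ and $yf_{\Pi_a}<0$ on $D\setminus S_a$. Therefore
$$\operatorname{er}_P(h_{\Pi_a})-\operatorname{er}^\gamma_m(\Pi_a)=\nu_m(S_a)-\tfrac12.$$
By Lemma 7(ii), for large $N$ the maximum over $a$ has mean at least $(1-2\eta/3)\sqrt{u\ln N/(2m)}$. By bounded differences, it falls below its mean by $(\eta/3)\sqrt{u\ln N/(2m)}$ with probability at most $N^{-u\eta^2/9}$. This is at most $\eta$ for large $N$. □

**6.2. The separable case.** Call $P$ *separable* if $\operatorname{er}^\gamma_P(\Pi)=0$ for some $\Pi$. Say that a learning rule *succeeds* if the supremum of its expected error, over all finite metric spaces with distances in $[0,1]$ and all separable $P$, tends to 0 as $m\to\infty$. *Width maximization* returns a half-space that maximizes $\min_jY_jf_\Pi(X_j)$.

**Theorem 10.**

*(a) Some rule succeeds if and only if $\gamma\ge2/3$ (see [5]).*

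*(b) Some rule that always returns a half-space succeeds if and only if $\gamma\ge3/4$.*

*(c) Width maximization, however it breaks ties, succeeds if and only if $\gamma\ge4/5$.*

*In each positive case, expected error at most $1/m$ is attained.*

*Proof. Sufficiency.* The expected probability of the labels absent from the sample is at most $2\max_{0\le t\le1}t(1-t)^m\le1/m$. So it suffices to classify correctly all points in the support whose label occurs in the sample. Let $(p,q)$ separate $P$.

Let $\gamma\ge2/3$. If both labels occur, use a positive and a negative example as prototypes. By (2.1) and (2.3), this half-space has no error. If only one label occurs, the constant classifier proves (a).

For (b) we need a half-space in this last case too. Say the label is $1$; the other case is symmetric. Return $(X_1,w)$, where $w$ is a point farthest from $X_1$. Put $t:=d(X_1,p)<1/4$. Every positive point $x$ in the support has $d(x,X_1)<1/4+t$, whereas
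$$d(X_1,w)\ge d(X_1,q)>3/4+t>2(1/4+t).$$
Hence $d(x,w)>d(x,X_1)$, as required.

For (c), every example $Z_j$ lies in $G_\Pi$ both for the separating pair and for the pair returned. Apply (3.1) to each. The set $B(Z_j)$ contains all of the support with label $Y_j$, and the pair returned classifies $B(Z_j)$ correctly.

*Necessity in (a).* Use Construction A with $2m$ equally likely points and a uniformly random labeling. Every rule has expected error at least $1/4$.

*Necessity in (b).* Choose $1/4<\rho<1/3$ with $1-\rho>\gamma$, so that
$$\rho<1-2\rho<2\rho<3\rho<1.$$
Use Construction D on $D=\Omega$, with $M=4$, $R=2(m+1)$ and every label equal to $1$. Include the prototypes $p^\pm_S$ for the sets $S=\{h_a=1\}$. Choose $a$ uniformly, and let $X$ be uniform on $\{h_a=1\}$. This distribution is separable by (4.1).

Consider any pair $(p,q)$ and any block not containing $p$. We claim that $d(x,p)\ge d(x,q)$ on a subcube of the block obtained by fixing at most two coordinates.

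- If $p=p^-_S$, take the points in $S$.
- If $p=p^+_S$, take the points outside $S\cup T$ when $q=p^-_T$, and the points outside $S$ otherwise.
- If $p\in D$, take the whole block when $q\in D$, the points in $T$ when $q=p^+_T$, and the points outside $T$ when $q=p^-_T$.

Now condition on the sample and on the pair $(p,q)$ returned. At least half of the blocks contain neither $p$ nor a sample point. In each of them $a_b$ is still uniform, so with probability at least $1/2$ it is not one of the fixed coordinates. In that event at least a quarter of the block's mass is misclassified. The expected error is therefore at least $1/16$.

*Necessity in (c).* Choose $1/5<\rho<\rho'<\min\{1/3,1-\gamma\}$. Use Construction D with $m^2$ points of each label, all equally likely, and the prototypes $p^\pm_S$ for all $|S|\le m$. For each label, add the admissible function that equals $\rho'$ on the points with that label and $1$ on the others. These two prototypes have width $1-\rho'$ on $D$, so the distribution is separable.

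With probability tending to 1, the sample contains two distinct points of each label. Suppose that it does. By (4.1), a maximizing pair $(p,q)$ has $Y_jf_{p,q}(X_j)\ge1-\rho$ for all $j$. For a positive sample point $x$ and a negative one $x'$, it follows that
$$\big(d(x,q)-d(x',q)\big)+\big(d(x',p)-d(x,p)\big)\ge2(1-\rho).$$
Each bracket is at most $d(x,x')=1-\rho$, so both equal $1-\rho$.

If $p\in D$, this forces $p=x$ for two different points $x$, which is impossible. All added prototypes take values in $[\rho,1]$, so $d(x,p)=\rho$ and $d(x',p)=1$ for all such $x,x'$. Hence $p=p^+_S$ for some $S$. Likewise $q=p^-_T$ for some $T$. By (4.1), the error is at least $1-2m/(2m^2)=1-1/m$. □

**6.3. Discussion of the main theorems.**

*Remark 11.* Theorem 10 of [4] holds for all $\gamma$ at once. So does (6.1), with $\ln(3/\delta)$ in place of $\ln(1/\delta)$: apply it at the widths $0$, $2/3$ and $4/5$, and use the monotonicity of $\operatorname{er}^\gamma_m$. For $u=2$, (6.1) follows from the usual union bound, and the content of Theorem 9 is that its leading constant cannot be lowered. Our lower bounds concern the worst space of each size. They leave room for smaller bounds on particular spaces.

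*Remark 12.* The two thresholds for $u$ have a simple explanation. An example of large width lies within $1-\gamma$ of a prototype. Moving the prototype to that example and back again costs less than $2(1-\gamma)$ in width. One prototype can thus be eliminated when $\gamma\ge2(1-\gamma)$, and both when $\gamma\ge4(1-\gamma)$. Constructions C and D show that neither step is possible earlier. The threshold $3/4$ has a different source, namely samples with only one label. If the two constant classifiers are counted as half-spaces, the proof of Theorem 10 shows that it falls to $2/3$.

*Remark 13.* We return to the question in [4] of infinite spaces. For $\gamma\ge4/5$, the proof of (6.1) applies to every countable metric space with distances in $[0,1]$, with suprema for maxima and the term $u\ln N$ omitted. For $\gamma<4/5$, place the spaces from the proof of Theorem 10(c), one for each $m$, at distance 1 from each other. On this single countable metric space, for each $m$ there is a distribution under which some pair always has $\operatorname{er}^\gamma_m(\Pi)=0$ and error at least $1-1/m$. So a distribution-free deviation tending to zero exists on all such countable spaces if and only if $\gamma\ge4/5$.

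## 7. Conclusions

We have found the worst-case dependence on $N$ of large-width error bounds for half-spaces, with its leading constant, for each fixed width. The width improves this constant only at a few thresholds. For uniform bounds it does so only under the triangle inequality. On metric spaces, freedom from $N$ begins at three different widths, according to whether the learner may return any classifier, must return a half-space, or maximizes the width.

For further work, one could seek the leading constant in the excess error of algorithms that must return a half-space, since we have treated these only for separable data. It would also be interesting to know how the thresholds move when the triangle inequality holds only up to a constant factor.
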